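# Pricing Supply Chains One Good at a Time: A Short Proof of Competitive Equilibrium Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

A task dependency network is a finite, acyclic model of production with discrete goods and quasilinear agents. Walsh and Wellman proved that such a network has a competitive equilibrium if it is a polytree, or if no producer needs more than one unit of input. They used a separate construction for each case. We give one short proof for both. The goods are visited once, from upstream to downstream, and each is priced at the gain, if any, from having one more unit of it. The network structure enters through a counting lemma, which shows that successive units bring diminishing gains. The proof is self-contained, and uses no linear programming duality, integrality theorem, or termination argument. It extends to networks in which no undirected cycle contains two input edges of the same producer.

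## 1. Introduction

Firms in a supply chain depend on one another, yet each decides for itself what to buy and whether to produce. Prices can coordinate these decisions, provided that some prices make the individual choices fit together. With discrete goods and complementary inputs, there may be no such prices.

Walsh and Wellman (2003) identified two structural conditions that rule out this failure: the absence of input complementarities (their Theorem 1), and the absence of undirected cycles (their Theorem 2). This two-part existence theorem is the centerpiece of their competitive equilibrium analysis, and is our subject here. We do not revisit their results on auction protocols.

For the first part, they raise prices repeatedly under five update rules, and use three lemmas on "reverse-surplus sequences" to show that the process stops at an equilibrium. For the second, they propagate upper and lower price bounds through the network, and use two mutually recursive reallocation procedures to show that the bounds never cross. The standard alternative today is to verify total unimodularity and then invoke integrality and duality theorems.

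We avoid both approaches by finding one price at a time. Initially, every good is required to balance. We drop this requirement for a single good, and charge a price for it that makes the new freedom worthless. Such a price exists because the best attainable value is a concave function of one integer, the excess demand for that good. Once every good has a price, no requirement links the agents, and optimality for the group is the same as optimality for each member.

Section 2 specifies the model. In Section 3 we give the pricing procedure, state the theorem, and work an example. Section 4 compares our argument with earlier work and credits its ingredients. Section 5 presents an extension. All proofs appear in Appendix A.

## 2. The Supply Chain Formation Problem

We use the model of Walsh and Wellman, with lighter notation. A ***task dependency network*** is a finite, directed, acyclic graph $(V,E)$ whose vertices are goods $G$ and agents $A$. An edge $\langle g,a\rangle$ lets agent $a$ acquire a unit of good $g$, and an edge $\langle a,g\rangle$ lets it provide one. There are two kinds of agent.

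- A ***consumer*** $c$ has only incoming edges, and a value $v_c(g)$ for each adjacent good $g$.
- A ***producer*** $\pi$ has one outgoing edge (its ***output***), any number of incoming edges (its ***inputs***), and a cost $\kappa_\pi\ge 0$. A need for several units of one good is represented by parallel edges.

By acyclicity, we may number the goods $1,\dots,n$ so that each producer's inputs precede its output. We fix such a numbering throughout.

An ***allocation*** $x$ is a subset of $E$. Each edge meets exactly one agent, so an allocation consists of a separate choice of edges by each agent. Agent $a$'s ***net demand*** $x_a(g)$ is the number of units of $g$ it acquires, less the number it provides. For $S\subseteq A$ we write $x_S=\sum_{a\in S}x_a$. Good $g$ is in ***material balance*** if $x_A(g)=0$.

A producer is ***active*** if it provides its output. An agent is ***feasible*** unless it is an active producer lacking one of its input edges. An allocation is ***feasible*** if every agent is feasible and $x_A=0$.

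A consumer's payoff $u_c(x)$ is its highest value among the goods it acquires, or zero if it acquires none. A producer's payoff $u_\pi(x)$ is $-\kappa_\pi$ if it is active, and zero otherwise. We put $\mathit{value}(x)=\sum_{a\in A}u_a(x)$. An ***efficient*** allocation is a feasible one of greatest value. One exists, since the empty allocation is feasible.

**Definition 1 (lean allocation)** *An allocation is* lean *if each consumer uses at most one edge, and each producer uses all of its edges or none.*

Goods need not balance in a lean allocation.

## 3. Price Systems

### 3.1 Price Equilibrium

A ***price system*** gives each good a price $p(g)\ge 0$. The ***surplus*** of agent $a$ in allocation $x$ is $u_a(x)-\sum_g p(g)\,x_a(g)$.

**Definition 2 (competitive equilibrium)** *A feasible allocation is a* competitive equilibrium *at prices $p$ if no agent could obtain greater surplus from another choice of its own edges that leaves it feasible.*[^1]

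[^1]: Walsh and Wellman also itemize the equilibrium conditions, in a form that presumes that inactive producers acquire nothing. An efficient allocation with the fewest edges has this property. Otherwise we could delete an inactive producer's input edge, together with an edge providing the same good, and lose neither feasibility nor value. Theorem 1 therefore gives existence in that form too.

### 3.2 Existence of Competitive Equilibrium

A network is a ***polytree*** if it has no undirected cycle, where two parallel edges count as a cycle. It has ***no input complementarities*** if each producer has at most one input edge.[^2] One procedure serves for both classes.

[^2]: Walsh and Wellman's proof also counts inputs by the unit, and this is necessary. Suppose that a producer with cost 1 needs two units of a good whose only supplier has no inputs and cost 1, and that a consumer values the output at 10. The output cannot be made, so equilibrium would require an output price of at least 10 and an input price of at most 1. At those prices the producer wants to be active.

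`Marginal Prices`: For $g=1,\dots,n$ in turn:

1. For each integer $k$, let $W_g(k)$ be the maximum of
$$\mathit{value}(x)-\sum_{h<g}p(h)\,x_A(h)$$
over lean allocations $x$ with $x_A(g)=k$ and $x_A(h)=0$ for all $h>g$. If there are none, let $W_g(k)=-\infty$.

2. Set $p(g)=\max\{0,\ W_g(1)-W_g(0)\}$.

The empty allocation shows that $W_g(0)$ is finite, so the prices are well defined. In words, $W_g(k)$ is the best the agents can do when earlier goods trade without limit at their prices, later goods must balance, and $k$ units of $g$ arrive from outside.

**Theorem 1 (Walsh & Wellman, 2003)** *If a task dependency network is a polytree or has no input complementarities, then it has a competitive equilibrium. In fact, a single price system makes every efficient allocation a competitive equilibrium.*

We prove that `Marginal Prices` yields such a price system.

### 3.3 Example: Bicycle Assembly

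Network BICYCLE is a polytree with three goods. One supplier offers a frame (good 1) at cost 1, and another offers a wheelset (good 2) at cost 2. An assembler can combine them into a bicycle (good 3) at cost 1. One consumer values the bicycle at 10, and another values the wheelset at 4. Building the bicycle is efficient, with value 6.

| Good $g$ | Best use of an extra unit | $W_g(0)$ | $W_g(1)$ | $p(g)$ |
|---|---|---|---|---|
| 1 | replace the frame supplier | 6 | 7 | 1 |
| 2 | serve the second consumer | 6 | 10 | 4 |
| 3 | replace the assembler | 6 | 12 | 6 |

Table 1: `Marginal Prices` on Network BICYCLE.

At the prices in Table 1, the bicycle's buyer gains 4, the wheelset supplier gains 2, and the other three agents are indifferent about trading.

## 4. Related Literature

### 4.1 Equilibrium with Discrete Goods

The closest work is that of Walsh and Wellman (2003), to whom the model and Theorem 1 are due. We know of no later proof written for their model, but there is now a broad theory of equilibrium with discrete goods. Bikhchandani and Mamer (1997) characterize existence by the integrality of a linear program. Danilov, Koshevoy, and Murota (2001) and Baldwin and Klemperer (2019) derive existence from unimodularity, and Tran and Yu (2019) reprove that result through integer programming. Huang (2022) obtains existence in matching markets from a condition on cycles, using duality and balanced matrices. Lang and Yang (2026) describe the unimodular classes by exchange inequalities.

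The most direct route to Theorem 1 that this theory offers runs as follows. Reduce to consumers who want a single good, and check that in both cases the matrix of agents and goods is totally unimodular. Apply the theorem of Hoffman and Kruskal (1956) to obtain an integral optimum of the fractional allocation problem. Then obtain prices from strong duality and complementary slackness.

That derivation is brief only because the two cited theorems do most of the work. In our proof, Lemma 3 takes the place of the unimodularity check and is of similar length. The fractional problem and both cited theorems are replaced by two inequalities on a sequence of numbers (Lemma 4) and a one-line induction. The network itself is never transformed.

### 4.2 Marginal Values and Exchange Arguments

Each of our ingredients has precedents. Induction on the number of goods goes back to Wald's existence proof for divisible goods (see John, 1999). Fixing a linear functional one coordinate at a time is the pattern of the usual proof of the Hahn–Banach theorem. Leonard (1983) and Gul and Stacchetti (1999) identify minimal equilibrium prices with marginal values, in assignment markets and under gross substitutes, respectively. Our marginal values differ in being recomputed after each price is fixed. Deriving concavity by exchanging parts of two solutions is a classical technique for network flows (Gale & Politof, 1981), and is basic to discrete convex analysis (Murota, 2003). The second case of Lemma 3 is the familiar path decomposition of a flow.

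Our contribution is to combine these ideas into one elementary proof of both parts of Theorem 1.

## 5. Extensions and Future Work

The structural hypothesis of Theorem 1 is used only in Lemma 3. A slightly longer argument establishes that lemma under a condition that includes both cases.

**Theorem 2** *If no undirected cycle of a task dependency network contains two input edges of the same producer, then every efficient allocation is a competitive equilibrium at the prices set by* `Marginal Prices`.

Thus cycles and complementarities may coexist, as long as they do not meet in this way. The condition is akin to known cycle conditions for total unimodularity (Yannakakis, 1985). Theorem 1 does not depend on this extension.

`Marginal Prices` uses global information about the network. It would be interesting to know whether a market protocol that closes its auctions in upstream-to-downstream order could approximate these prices through local bidding.

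## Appendix A. Proofs

Each theorem is repeated before its proof. For $0\le g\le n$, with $p$ set by `Marginal Prices`, we write
$$F_g(x)=\mathit{value}(x)-\sum_{h\le g}p(h)\,x_A(h).$$
This is a sum of one term per agent, each depending only on that agent's edges. The quantity maximized in $W_g$ is $F_{g-1}$, and $F_n$ is the total surplus of all agents.

### A.1 Proof of Theorem 1

**Lemma 3** *Let $x$ and $y$ be lean allocations in a network that is a polytree or has no input complementarities, and write $d_S=y_S-x_S$. If $d_A(g)>0$ and $d_A(h)=0$ for all $h>g$, then some $S\subseteq A$ has $d_S(g)=1$ and $d_S(h)=0$ for all $h>g$.*

*Proof. Case 1: Polytree.* Delete vertex $g$, and let $S$ be the set of agents in one connected component of what remains. The agents adjacent to a good $h>g$ all lie in the component of $h$. Hence $d_S(h)$ is either $d_A(h)$ or zero, and so is zero. At most one edge joins a component to $g$, so $d_S(g)\le 1$. The integers $d_S(g)$ sum to $d_A(g)>0$ over the components, so one of them equals 1.

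*Case 2: No input complementarities.* Let $e_1,\dots,e_n$ be the unit vectors, and let $e_0=0$. For every agent $a$, the vector $d_a$ has the form $e_i-e_j$ with $0\le i,j\le n$. Choose a maximal set $S$ such that $d_S=e_g-e_h$ for some $h\in\{0,\dots,n\}$. (The empty set has this form, with $h=g$.)

Suppose that $h\ge g$. Then $d_S(h)<d_A(h)$: this reads $0<d_A(g)$ if $h=g$, and $-1<0$ if $h>g$. So some $a\notin S$ has $d_a(h)>0$, which means that $d_a=e_h-e_j$ for some $j$. But then $d_{S\cup\{a\}}=e_g-e_j$, contradicting maximality. Hence $h<g$, and $S$ is as required. □

**Lemma 4** *In a network that is a polytree or has no input complementarities, $W_g(k)-k\,p(g)\le W_g(0)$ for every good $g$ and integer $k$.*

*Proof.* Write $W$ for $W_g$. We first show that
$$W(j)+W(k)\le W(j+1)+W(k-1)\qquad\text{for } j<k, \tag{1}$$
$$W(j)\le W(j+1)\qquad\text{for } j<0. \tag{2}$$
In each we may assume that the left side is finite.

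For (1), let $x$ attain $W(j)$ and $y$ attain $W(k)$, and take $S$ from Lemma 3. Let the agents in $S$ swap their choices between $x$ and $y$. The two resulting allocations are lean, balance every good after $g$, and have net demands $j+1$ and $k-1$ for $g$. The sum of their $F_{g-1}$ values is unchanged, which gives (1).

For (2), let $x$ attain $W(j)$. Since $j<0$, some producer provides $g$ in $x$. Remove all of its edges. This raises $x_A(g)$ by one and affects no later good, because the producer's inputs precede $g$. It raises $F_{g-1}$ by the producer's cost plus the prices of its inputs, all of which are nonnegative. This gives (2).

For $k>0$, inequality (1) with $j=0$ yields $W(k)\le W(k-1)+p(g)$. For $j<0$ we have $W(j)\le W(j+1)-p(g)$, by (2) if $p(g)=0$, and by (1) with $k=1$ if $p(g)>0$. So $W(k)-k\,p(g)$ never decreases as $k$ moves toward zero. □

**Theorem 1** *If a task dependency network is a polytree or has no input complementarities, then it has a competitive equilibrium. In fact, a single price system makes every efficient allocation a competitive equilibrium.*

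*Proof.* Let $w^*$ be the efficient value. We show by induction on $g$ that
$$F_g(x)\le w^*\quad\text{for every lean } x \text{ that balances all goods after } g. \tag{3}$$
For $g=0$, such an $x$ is feasible and $F_0(x)=\mathit{value}(x)$, so (3) holds. For $g\ge1$, put $k=x_A(g)$. The definition of $W_g$, Lemma 4, and the inductive hypothesis give, in that order,
$$F_g(x)=F_{g-1}(x)-k\,p(g)\ \le\ W_g(k)-k\,p(g)\ \le\ W_g(0)\ \le\ w^*.$$

With $g=n$, (3) says that every lean allocation has total surplus at most $w^*$. The same bound holds for any allocation in which every agent is feasible, whether or not goods balance. Indeed, we can make it lean by having inactive producers drop their inputs and consumers keep only their best good, and this lowers no surplus because prices are nonnegative.

In an efficient allocation all goods balance, so total surplus is exactly $w^*$. If one agent had a feasible choice with greater surplus, changing that agent's choice alone would push the total above $w^*$. Hence every efficient allocation is a competitive equilibrium at $p$. □

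### A.2 Proof of Theorem 2

**Theorem 2** *If no undirected cycle of a task dependency network contains two input edges of the same producer, then every efficient allocation is a competitive equilibrium at the prices set by* `Marginal Prices`.

*Proof.* It suffices to establish the conclusion of Lemma 3, since the rest of Section A.1 then applies unchanged. The hypothesis excludes parallel input edges, so every $d_a(h)$ is $0$ or $\pm1$.

At each good $h\ge g$, pair every agent having $d_a(h)=-1$ with a distinct agent having $d_a(h)=1$. At goods after $g$ nobody is left over. At $g$, exactly $d_A(g)\ge1$ agents with $d_a(g)=1$ are left over, and we call them *free*. Regard the pairs as the links of a graph on $A$, and let $S$ be a component containing a free agent. Paired entries cancel, so $d_S(h)=0$ for $h>g$, and $d_S(g)$ is the number of free agents in $S$.

Suppose that $S$ contains two free agents. Join them by a path of distinct agents $a_1,\dots,a_m$, where $a_i$ and $a_{i+1}$ are paired at good $h_i$, and put $h_0=h_m=g$. An agent is paired at most once at each good, and free agents are unpaired at $g$, so $h_{i-1}\ne h_i$ for every $i$.

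The closed walk $h_0,a_1,h_1,\dots,a_m,h_m$ visits $a_i$ only once, so its two edges at $a_i$ lie on a common undirected cycle. If $a_i$ is a producer, one of these edges must therefore be its output, and $d_{a_i}(h_i)=-d_{a_i}(h_{i-1})$. The same equation holds if $a_i$ is a consumer, by leanness. Paired entries also have opposite signs. Thus the $2m$ numbers
$$d_{a_1}(h_0),\ d_{a_1}(h_1),\ d_{a_2}(h_1),\ \dots,\ d_{a_m}(h_m)$$
alternate in sign. Yet the first and last both equal 1, a contradiction. Hence $d_S(g)=1$. □

## References

Baldwin, E., & Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, *87*, 867–932.

Bikhchandani, S., & Mamer, J. W. (1997). Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, *74*, 385–413.

Danilov, V., Koshevoy, G., & Murota, K. (2001). Discrete convexity and equilibria in economies with indivisible goods and money. *Mathematical Social Sciences*, *41*, 251–273.

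Gale, D., & Politof, T. (1981). Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, *3*, 175–186.

Gul, F., & Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, *87*, 95–124.

Hoffman, A. J., & Kruskal, J. B. (1956). Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pp. 223–246. Princeton University Press.

Huang, C. (2022). Firm-worker hypergraphs. arXiv:2211.06887.

John, R. (1999). Abraham Wald's equilibrium existence proof reconsidered. *Economic Theory*, *13*, 417–428.

Lang, X., & Yang, Z. (2026). Utility functions, competitive equilibrium, and indivisibility. arXiv:2612.32975.

Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, *91*, 461–479.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

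Tran, N. M., & Yu, J. (2019). Product-mix auctions and tropical geometry. *Mathematics of Operations Research*, *44*, 1396–1411. arXiv:1505.05737.

Walsh, W. E., & Wellman, M. P. (2003). Decentralized supply chain formation: A market protocol and competitive equilibrium analysis. *Journal of Artificial Intelligence Research*, *19*, 513–567. arXiv:1107.0021.

Yannakakis, M. (1985). On a class of totally unimodular matrices. *Mathematics of Operations Research*, *10*, 280–304.
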